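# Output Perturbation Needs Quadratically More Samples for Non-convex Differentially Private Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Liu, Li and Wang replaced output perturbation by gradient perturbation in order to learn pairwise models privately under the Polyak–Łojasiewicz (PL) condition, without convexity. We prove that output perturbation cannot match their method, and we determine how much it loses. Let the condition number and the inverse accuracy be polylogarithmic. In dimension $p$, gradient perturbation needs $\widetilde O(\sqrt p/\epsilon)$ samples, and so does output perturbation if the loss is also convex. Without convexity, we show that the sample complexity of output perturbation is $\widetilde\Theta(p/\epsilon)$, even with an arbitrary randomized solver. The reason is that the best sensitivity of an accurate solver on $n$ samples is $\widetilde\Theta(\sqrt p/n)$ rather than $O(1/n)$. The lower bound allows the sensitivity guarantee to fail with small probability, while the matching solver is stable for every random seed. The hard loss is built in hyperbolic space and then transferred to $\mathbb R^p$.

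## 1 Introduction

In ranking and metric learning, a model is evaluated on pairs of records. These records are often personal, so it is natural to train the model under differential privacy (DP) [1].

The first private pairwise learners used output perturbation: they run a non-private solver and add noise proportional to its sensitivity [2, 3]. Their analyses require convexity. Kang et al. [4] instead perturb every gradient, and state an excess risk bound of order $\sqrt p/(n\epsilon)$ for smooth losses under the PL condition. They remark that the earlier results do not extend easily to this setting. At the same time, their pairwise influence function suggests that one record moves the empirical minimizer by only $O(1/n)$.

If some accurate solver always had that sensitivity, a single perturbation of its output would be as good as perturbing every gradient. This paper determines the sensitivity that is actually attainable. The contributions are as follows.

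**A Sensitivity Lower Bound.** We construct a smooth pairwise loss whose empirical risk is PL on every dataset, but on which every accurate solver has sensitivity $\widetilde\Omega(\min\{1,\sqrt p/n\})$. The solver may be randomized and computationally unbounded.

**A Separation of the Two Perturbation Methods.** On this loss, output perturbation has excess population risk $\widetilde\Omega(\min\{1,p^2/(n\epsilon)^2\})$. Gradient perturbation achieves $\widetilde O(1/n+p/(n\epsilon)^2)$.

**A Matching Solver.** For every smooth PL pairwise loss, we give an accurate solver with sensitivity $\widetilde O(\sqrt p/n)$ for every seed.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the solver, Section 5 the utility bounds, and Section 6 the comparisons. Section 7 describes the hard loss and Section 8 concludes. All proofs are in the appendices.

## 2 Related Work

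Output perturbation is well understood for convex losses, both pointwise [5, 6, 7] and pairwise [2, 3]. For $G$-Lipschitz, $\mu$-strongly convex losses, the minimizer has sensitivity $\Theta(G/(\mu n))$ in the worst case [7]. Yu et al. [8] argue that gradient perturbation makes better use of curvature, by comparing upper bounds for convex problems.

Under the PL condition, noisy gradient methods attain excess empirical risk $\widetilde O(p/(n\epsilon)^2)$, up to the condition number [9, 10]. This matches the lower bound for all private algorithms [11], which therefore cannot distinguish the two perturbation methods.

The closest work on stability is that of Charles and Papailiopoulos [12]. They obtain $O(1/n)$ uniform stability under PL by assuming that the minimizers chosen on adjacent datasets are projections of each other, and they ask how to make such a choice. Nguyen-Cung and Nguyen [13] exhibit an unstable choice of minimizers and prove risk bounds that do not need a stable one. Our lower bound concerns every choice, including approximate and randomized ones. We know of no earlier dimension-dependent bound of this kind for smooth PL losses.

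## 3 Preliminaries

Norms are Euclidean. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log(np/\delta)$. Throughout, $0<\epsilon\le1$.

### 3.1 Differential Privacy

Write $D\sim D'$ if the datasets $D,D'\in\mathcal D^n$ differ in one entry.

**Definition 1** ([1]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all $D\sim D'$ and all events $S$.

### 3.2 Pairwise Learning

A loss $\ell:\mathbb R^p\times\mathcal D^2\to\mathbb R$ has empirical and population risks
$$F_D(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\theta;z_i,z_j),\qquad F_{\mathcal P}(\theta)=\mathbb E_{z,z'\sim\mathcal P}\,\ell(\theta;z,z').$$
The excess risk is the risk minus its infimum. An empirical guarantee must hold for every $D$. A population guarantee must hold for every $\mathcal P$, with $D\sim\mathcal P^n$.

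**Definition 2.** Let $\kappa=L/\mu\ge1$. The class $\mathcal L(G,L,\mu)$ consists of the losses such that:

1. each $\ell(\cdot;z,z')$ is $L$-smooth, that is, has an $L$-Lipschitz gradient;
2. each $F_D$ attains its minimum and satisfies $\|\nabla F_D\|^2\ge2\mu(F_D-\min F_D)$ on $\mathbb R^p$;
3. $\|\nabla\ell(0;z,z')\|\le G$, and at each $\theta$ the gradients of any two pairs differ by at most $2G$.

Every $G$-Lipschitz loss satisfies condition 3. The condition also permits quadratic regularizers, such as those in the examples of [4].

We often use the following standard facts about a nonnegative $K$-smooth function $f$:
$$\|\nabla f\|^2\le2Kf,\qquad f(\theta')\le2f(\theta)+K\|\theta-\theta'\|^2.\tag{1}$$

## 4 Differentially Private Pairwise Learning by Output Perturbation

**Definition 3 (Stable solver).** A solver is a measurable map $A(D;\omega)\in\mathbb R^p$, where the seed $\omega$ is independent of the data. It is $(\Delta,\delta)$-stable if, for every $D\sim D'$,
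$$\mathbb P_\omega\big[\|A(D;\omega)-A(D';\omega)\|>\Delta\big]\le\delta.$$

**Definition 4 (Output perturbation).** An output perturbation method releases
$$\theta_{priv}=A(D;\omega)+\sigma N,\qquad N\sim\mathcal N(0,I_p),$$
where $A$ is $(\Delta,\delta)$-stable and $\sigma\ge\Delta/\epsilon$. If $A$ takes values in a centered ball of radius at least $1$, the release may be projected onto that ball.

This covers Gaussian noise calibrated to worst-case sensitivity [2, 6] and to high-probability sensitivity [3].

Our solver rounds each gradient by the following rule.

**Lemma 1.** *Let $\eta,\beta\in(0,1/2)$ and*
$$t=\frac{\beta^{3/2}\eta\,m}{24\sqrt{2p\log(8m/\beta)}}.$$
*There is a random map $\mathrm{Round}$, defined on lists of $m$ vectors in the unit ball of $\mathbb R^p$, with the following property. For each list $X$, with probability at least $1-\beta$, the point $\mathrm{Round}(X)$ is within $\eta$ of the mean of $X$, and $\mathrm{Round}$ is constant on the entire Hamming ball of radius $t$ around $X$.*

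We state the algorithm for $G=\mu=1$ and $L=\kappa$. The general case follows by applying it to $(\mu/G^2)\,\ell(G\theta/\mu;\cdot,\cdot)$.

> **Algorithm 1: Output perturbation with a stable solver**
>
> **Input:** dataset $D$, accuracy $\gamma\in(0,1/2)$, and a fixed $z_0\in\mathcal D$.
>
> **Parameters:** $T=\lceil\kappa\log(1/\gamma)\rceil$, $m=\lfloor n/(2T)\rfloor$, $\eta=\sqrt\gamma/4$, $\beta=\gamma/(\kappa T^3)$, and $t$ from Lemma 1.
>
> 1. For each $k<T$, select $m$ disjoint ordered pairs of indices. For empirical risk, select them uniformly and independently across $k$. For population risk, take them from disjoint blocks. The seed consists of these pairs and independent maps $\mathrm{Round}_k$.
> 2. Set $\theta_0=0$. For $k<T$, put $g_k=\nabla\ell(\theta_k;z_0,z_0)$ and let $X_k$ list $\frac12(\nabla\ell(\theta_k;z_i,z_j)-g_k)$ over the selected pairs. Set $\theta_{k+1}=\theta_k-(g_k+2\,\mathrm{Round}_k(X_k))/\kappa$.
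> 3. Let $B(D)$ be the projection of $\theta_T$ onto the centered ball of radius $3T$.
> 4. With the seed fixed, let $h(D)$ be the Hamming distance from $D$ to $\{D':B(D')\ne B(D)\}$. Set $A(D)=\min\{1,h(D)/t\}\,B(D)$.
> 5. Return $A(D)+\sigma N$, where $\sigma=(6T/t)\sqrt{2\log(1.25/\delta)}/\epsilon$.

The algorithm establishes what is statistically possible. It is not claimed to be efficient.

### 4.1 Privacy Guarantees

**Theorem 1.** *Let $\ell\in\mathcal L(G,L,\mu)$ and $n\ge(\kappa/\gamma)^C$. Algorithm 1 is $(\epsilon,\delta)$-DP. For every seed and all $D\sim D'$, its solver satisfies*
$$\|A(D)-A(D')\|\le\Big(\frac\kappa\gamma\Big)^C\,\frac G\mu\,\frac{\sqrt{p\log n}}n.$$

Lemma 1 and Theorem 1 are proved in Appendix A.

## 5 Utility Bounds

Each theorem in this section holds for both empirical and population excess risk.

### 5.1 Lower Bound

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Put $\alpha=\log^{-C_0}(np)$, and let $n\ge C_0$, $p\ge1/\alpha$ and $\delta\le1/(100n)$. There is a nonnegative symmetric loss in $\mathcal L(2,2,\alpha)$ on which every $(\Delta,\delta)$-stable solver that has excess risk at most $\alpha$ with probability at least $0.99$ satisfies*
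$$\Delta\ge\alpha\,\min\Big\{1,\frac{\sqrt p}n\Big\}.$$

**Theorem 3.** *On the same loss, every output perturbation method has worst-case expected excess risk at least*
$$\alpha^3\min\Big\{1,\frac{p^2}{n^2\epsilon^2}\Big\}.$$

The proofs are in Appendix B. Output perturbation pays a factor $\sqrt p$ twice: once in the sensitivity and once in the norm of the noise.

**Remark 1.** Gradient perturbation with step size $1/L$ has expected excess empirical risk at most $(1-1/\kappa)^TG^2/(2\mu)+p\sigma^2/(2\mu)$, where $\sigma^2=O(G^2T\log(1/\delta)/(n\epsilon)^2)$ [4, 9]. By Lemma 3 below, its excess population risk on our loss is therefore $\widetilde O(1/n+p/(n\epsilon)^2)$. For $n=p$ and $\epsilon=1$ this is $\widetilde O(1/p)$, while output perturbation has risk $\widetilde\Omega(1)$. Output perturbation also misses the weaker rate $\sqrt p/(n\epsilon)$ stated in [4], by a polynomial factor, whenever $p^{1/2+c}\le n\epsilon\le p^{3/2-c}$.

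**Remark 2.** Theorem 2 applies to every rule for choosing exact minimizers. Adjacent datasets share a leave-one-out dataset, so some deletion moves the chosen minimizer by $\widetilde\Omega(\min\{1,\sqrt p/n\})$. Thus the $O(1/n)$ parameter influence estimate of [4] does not follow from smoothness and PL with a constant polynomial in $G$, $L$ and $1/\mu$.

**Remark 3.** Two features of Theorem 2 are unavoidable.

- The condition number and accuracy cannot both be constant, because $T$ steps of gradient descent have sensitivity at most $2^{T+2}G/(Ln)$.
- The restriction on $\delta$ is needed up to logarithms. A solver that reads only $k$ random records is $(0,k/n)$-stable, and polylogarithmic $k$ suffices for stochastic gradient descent to be accurate on our loss.

### 5.2 Upper Bound

**Theorem 4.** *Under the assumptions of Theorem 1, the expected excess risk of Algorithm 1 is at most*
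$$\frac{G^2}\mu\left(22\gamma+\Big(\frac\kappa\gamma\Big)^C\,\frac{p^2\log n\,\log(2/\delta)}{n^2\epsilon^2}\right).$$

The proof is in Appendix A. When $\kappa$ and $1/\gamma$ are polylogarithmic, $\widetilde O(p/\epsilon)$ samples suffice. This matches Theorem 3.

## 6 Comparisons

The table gives the sample size for inverse-polylogarithmic excess empirical risk, with polylogarithmic condition number.

| Method | Smooth losses | Solver sensitivity | Sample size |
|---|---|---|---|
| Gradient perturbation [4, 9, 10] | PL | not used | $\widetilde O(\sqrt p/\epsilon)$ |
| Output perturbation [2, 6, 7] | strongly convex | $\widetilde O(1/n)$ | $\widetilde O(\sqrt p/\epsilon)$ |
| Output perturbation, using [14] | convex and PL | $\widetilde O(1/n)$ | $\widetilde O(\sqrt p/\epsilon)$ |
| **Best output perturbation (this paper)** | PL | $\widetilde\Theta(\sqrt p/n)$ | $\widetilde\Theta(p/\epsilon)$ |

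The third row holds because gradient steps on a smooth convex function are nonexpansive. The extra cost therefore comes from non-convexity, and not merely from having many minimizers.

### Technological Novelty

**For the lower bound.** A loss with isolated minima could force a solver to round the data mean. The PL condition excludes this, since the minimizers form a contractible set (see [15] for the smooth theory). We instead force every near-minimizer to carry a copy of the mean that is almost impossible to move, and we use a clock to replace these copies in turn.

The embedding of hyperbolic space into Hilbert space is classical [16], as are the dimension reduction [17] and the smoothing [18] that we apply. What we prove is that they create no spurious stationary points. Hyperbolic geometry was used earlier for query lower bounds in Riemannian optimization [19]. Our last step uses the fingerprinting identity from privacy lower bounds [20, 21].

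**For the upper bound.** We combine correlated sampling through a Poisson process [22] with distance to instability [23]. The additional step is to discard Gaussian proposals that are aligned with any input vector. This makes the rounding constant on a whole Hamming ball of radius about $m/\sqrt p$.

## 7 Examples

The hard loss is mean estimation with a data-independent regularizer. Appendix C constructs the regularizer.

**Lemma 2.** *Let $J$ be a sufficiently large integer and $d\ge1$. There are $k$ with $d+k\le dJ^{99}$ and a function $R\ge0$ of $\theta=(b,y)\in\mathbb R^d\times\mathbb R^k$ such that:*

*(a) $R$ is $1$-smooth, $R(0)\le1/2$, and $\|\nabla_yR\|^2\ge J^{-77}R$ everywhere.*

*There are also measurable maps $v_0,v_1$ into the centered ball of radius $2$ in $\mathbb R^d$, and $J^5$-Lipschitz weights $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1\le1$. With $M=\lambda_0v_0+\lambda_1v_1$, they satisfy:*

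*(b) If $R(\theta)\le J^{-9}$ and $\|b\|\le3/2$, then $\|M(\theta)-b\|\le0.01$.*

*(c) If $\lambda_i(\theta)>0$ and $\|\theta-\theta'\|\le J^{-4}$, then $\|v_i(\theta)-v_i(\theta')\|\le4e^{-J}$.*

**Example 1.** Put $J=\lceil\log(np)\rceil$ and $d=\lfloor p/J^{99}\rfloor$. On the data universe $\mathcal D=\{\pm d^{-1/2}\}^d$, define
$$\ell(\theta;z,z')=\frac12\Big\|b-\frac{z+z'}2\Big\|^2+R(b,y).$$
The loss ignores the remaining $p-d-k$ coordinates.

**Lemma 3.** *Example 1 belongs to $\mathcal L(2,2,J^{-78})$. Its excess risk is $\frac12\|b-a\|^2+R(\theta)$, where $a$ is the sample mean in the empirical case and the mean of $\mathcal P$ in the population case.*

The example works as follows. By (b), an accurate solver yields an estimate $M$ of the mean. Fingerprinting shows that a typical record must move such an estimate by about $1/n$ in its own direction. By (c), a small change in the model essentially changes only the weights of two existing vectors. These vectors have inner product $O(1/\sqrt d)$ with a fresh centered record, so the weights must change by about $\sqrt d/n$.

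The same proof applies to the pointwise loss $\frac12\|b-z\|^2+R$.

## 8 Conclusions

For smooth PL pairwise losses, the optimal solver sensitivity is $\widetilde\Theta(\sqrt p/n)$, and output perturbation needs $\widetilde\Theta(p/\epsilon)$ samples. The gradient perturbation method of [4] is therefore quadratically better in the dimension.

The bounds match in $p$ and $\epsilon$, but we have not determined the optimal dependence on the accuracy or the condition number. Our logarithmic exponents are large and unoptimized. Theorem 3 does not cover anisotropic noise or further optimization after the noise is added.

## Appendix A. Proofs for Algorithm 1

### A.1 Proof of Lemma 1

Put
$$\Lambda=\sqrt{2\log(8m/\beta)},\qquad s=\frac{\eta\sqrt\beta}{2\sqrt p},\qquad u=\frac\beta{12\Lambda},$$
so that $t=ums$. Let $\varphi$ be the density of $\mathcal N(0,s^2I_p)$. For a list $X=(x_i)$ with mean $\bar x$, define
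$$S(X)=\Big\{(o,r)\in\mathbb R^p\times\mathbb R_+:\ r\le\varphi(o-\bar x),\ \ \max_i|\langle o-\bar x,x_i\rangle|\le s\Lambda\Big\}.$$
Let $S_0(X)$ be the part of $S(X)$ where $\|o-\bar x\|\le\eta$. Gaussian tails and Markov's inequality show that its Lebesgue measure satisfies $|S_0(X)|\ge1-\beta/2$.

Let $U_t(X)$ be the union of $S(X')$ over all $X'$ within Hamming distance $t$ of $X$. This set is closed, by compactness. We claim that $|U_{2t}(X)|\le e^{\beta/2}$.

Take $(o,r)\in S(X')$ with $X'$ within distance $2t$ of $X$. Put $e=\bar x'-\bar x$, $\xi=(o-\bar x)/s$ and $W=\max_i|\langle\xi,x_i\rangle|$. Then $\|e\|\le4us$, so $|\langle\xi,x_i'\rangle|\le\Lambda+4u$ for all $i$. At most $2t$ entries contribute to $e$, which gives
$$\log\frac{\varphi(o-\bar x')}{\varphi(o-\bar x)}\le\frac{\langle\xi,e\rangle}s\le2u(\Lambda+4u+W).$$
For standard Gaussian $\xi$, Jensen's inequality gives
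$$\mathbb Ee^{2uW}\le(\mathbb Ee^{\Lambda W})^{2u/\Lambda}\le(2me^{\Lambda^2/2})^{2u/\Lambda}\le e^{2u\Lambda}.$$
Integrating over $o$ and using $4u\le\Lambda$, we obtain $|U_{2t}(X)|\le e^{6u\Lambda}=e^{\beta/2}$.

Now draw a unit-rate Poisson process of points $(o,r)$ with arrival times in $\mathbb R_+$. Let $\mathrm{Round}(X)$ be the $o$-coordinate of the first arrival in $U_t(X)$.

The first arrival in $U_{2t}(X)$ is uniform on that set. It lies in $S_0(X)$ with probability at least $(1-\beta/2)e^{-\beta/2}\ge1-\beta$. Every $X'$ within distance $t$ of $X$ satisfies
$$S_0(X)\subseteq U_t(X')\subseteq U_{2t}(X).$$
On this event, all such $X'$ select the same point of $S_0(X)$. ∎

### A.2 Proof of Theorem 1

Fix the seed and $D\sim D'$. If $B(D)=B(D')$, then $h(D)$ and $h(D')$ are distances to the same set, so $\|A(D)-A(D')\|\le3T/t$. Otherwise $h(D)=h(D')=1$, and the difference is at most $6T/t$. Substituting the parameters gives the stated bound.

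For each seed, step 5 is the Gaussian mechanism [24, Theorem A.1]. Averaging over the seed preserves privacy. ∎

### A.3 Proof of Theorem 4

Normalize $G=\mu=1$. Let $F$ be the risk under consideration and put $E=F-\inf F$. The assumption on $n$ ensures $m\ge48/(\gamma\beta)$.

**Sampling error.** Given the past, the mean gradient of the selected pairs is unbiased for $\nabla F(\theta_k)$. In the population case its mean squared error is at most $4/m$.

In the empirical case, conditioning on one pair excludes at most a fraction $4/n$ of all pairs. The centered gradients of two selected pairs therefore have expected inner product at most $16/n$. In both cases the mean squared error is at most $12/m$.

**Gradient domination.** We have
$$E(0)\le\tfrac12,\qquad\|\nabla F\|^2\ge2E-4/m.$$
For $F_D$ these follow from PL. For $F_{\mathcal P}$, take expectations in $\|\nabla F_D(\theta)\|^2\ge2(F_D(\theta)-F_D(\theta'))$ at fixed $\theta,\theta'$. At $\theta=0$ the left side is at most $1$. In general, $\nabla F_D(\theta)$ has variance at most $4/m$, because it is an average of means over $m$ disjoint pairs.

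**The good event.** With probability at least $1-2T\beta$, every step has sampling error at most $\sqrt\gamma/2$ and satisfies the conclusion of Lemma 1. Every gradient estimate then has error at most $\sqrt\gamma$. Smoothness gives
$$E(\theta_{k+1})\le E(\theta_k)-\frac{\|\nabla F(\theta_k)\|^2}{2\kappa}+\frac\gamma{2\kappa}\le\Big(1-\frac1\kappa\Big)E(\theta_k)+\frac\gamma\kappa.$$
Thus $E(\theta_k)\le1$ throughout and $E(\theta_T)\le2\gamma$.

By (1), each step has length at most $3$, so $B(D)=\theta_T$. The pairs within a step are disjoint, so by induction every dataset within distance $t$ of $D$ produces the same iterates. Hence $A(D)=\theta_T$.

**Conclusion.** We always have $\|A(D)\|\le3T$, so (1) gives $E(A(D))\le10\kappa T^2$. Therefore
$$\mathbb E\,E(A(D))\le2\gamma+20\kappa T^3\beta=22\gamma.$$
The final noise adds at most $\kappa p\sigma^2/2$ in expectation. ∎

## Appendix B. Proofs of the Lower Bounds

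Choose $C_0$ large enough that $\alpha\le J^{-101}$ and that $n$, $J$ and $d$ exceed the absolute constants needed below.

### B.1 Proof of Lemma 3

For fixed $b$, Lemma 2(a) makes $R$ decay exponentially along its gradient flow in $y$. By (1), this flow has finite length. Thus $\min_yR(b,y)=0$ for every $b$.

Each risk equals $E_a=\frac12\|b-a\|^2+R$ plus a constant, and $\min E_a=0$. Moreover,
$$R\le J^{77}\|\nabla E_a\|^2,\qquad\|b-a\|\le\|\nabla E_a\|+\sqrt{2R}.$$
Hence $E_a\le\|\nabla E_a\|^2+3R\le4J^{77}\|\nabla E_a\|^2$, which proves PL. The other two conditions follow from Lemma 2(a) and (1). ∎

### B.2 Proof of Theorem 2

We may assume $\Delta\le J^{-4}$. Draw $u$ uniformly from $[-1,1]^d$ and put $a=u/\sqrt d$. Draw $D$ from the product distribution on $\mathcal D$ with mean $a$. Let $\theta=A(D;\omega)$.

With probability at least $0.98$, we have $R(\theta)\le J^{-9}$ and $\|b-a\|\le0.02$. In the empirical case, this also uses that the sample mean has mean squared error at most $1/n$. On this event, Lemma 2(b) gives $\|M(\theta)-a\|\le0.03$. Since $\|M\|\le2$, $\|a\|\le1$ and $\mathbb E\|a\|^2=1/3$,
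$$\mathbb E\langle M(\theta),a\rangle\ge\tfrac13-0.03-0.06\ge0.24.$$

We recall the fingerprinting identity. Let $x_1,\dots,x_n$ be independent signs with mean $r$, and put $g(r)=\mathbb Ef(x)$. Differentiating the likelihood gives
$$\mathbb E\Big[f(x)\sum_j(x_j-r)\Big]=(1-r^2)g'(r).$$
For $r$ uniform on $[-1,1]$, integration by parts shows that the right side has mean $2\,\mathbb E[rg(r)]$. Applying this to each coordinate of $M$ gives
$$\sum_{j=1}^n\mathbb E\langle M(\theta),z_j-a\rangle=2\,\mathbb E\langle M(\theta),a\rangle\ge0.48.\tag{2}$$

Let $\theta^j$ be the output, with the same seed, after $z_j$ is replaced by an independent copy. Given $a$, the vector $z_j-a$ is centered, is independent of $\theta^j$, and has covariance at most $I/d$. Therefore
$$\mathbb E\langle M(\theta^j),z_j-a\rangle=0,\qquad\mathbb E|\langle v_i(\theta^j),z_j-a\rangle|\le2/\sqrt d.$$

When $\|\theta-\theta^j\|\le\Delta$, Lemma 2(c) gives
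$$M(\theta)-M(\theta^j)=\sum_{i=0}^1\big(\lambda_i(\theta)-\lambda_i(\theta^j)\big)v_i(\theta^j)+e,\qquad\|e\|\le4e^{-J},$$
and each coefficient is at most $J^5\Delta$ in absolute value. The complementary event has probability at most $\delta$, and on it $\langle M(\theta)-M(\theta^j),z_j-a\rangle\le8$. Thus (2) implies
$$0.48\le\frac{4J^5n\Delta}{\sqrt d}+8ne^{-J}+8n\delta.$$
Each of the last two terms is at most $0.08$. Hence $\Delta\ge\sqrt d/(20J^5n)\ge\alpha\sqrt p/n$. ∎

### B.3 Proof of Theorem 3

Let $\beta$ be the worst-case expected excess risk. We may assume $\beta\le\alpha^2$.

Condition on the data and the seed. Let $N^\perp$ be the component of the $b$-block of $N$ orthogonal to $a$ and to the $b$-block of $A$. With probability at least $1/2$, both $\|N\|\le2\sqrt p$ and $\|N^\perp\|\ge\sqrt d/2$.

On this event, the optional projection multiplies $A+\sigma N$ by a factor of at least $1/(1+2\sigma\sqrt p)$. Lemma 3 therefore gives
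$$\beta\ge\frac{d\sigma^2}{16(1+2\sigma\sqrt p)^2}.$$
Since $\beta\le\alpha^2<d/(144p)$, we get $\sigma\sqrt p\le1$, and then $d\sigma^2\le144\beta$.

We also have $\|\theta_{priv}-A\|\le\sigma\|N\|$. By (1), the expected excess risk of $A$ is at most
$$2\beta+2p\sigma^2\le290\beta p/d\le\alpha/100.$$
Markov's inequality shows that Theorem 2 applies. Using $\sigma\ge\Delta/\epsilon$ and $d/144\ge\alpha p$, we conclude that
$$\beta\ge\frac{d\Delta^2}{144\epsilon^2}\ge\alpha^3\min\Big\{1,\frac{p^2}{n^2\epsilon^2}\Big\}.\qquad∎$$

## Appendix C. Proof of Lemma 2

All constants are independent of $d$. We take $J$ large enough that one extra factor of $J$ absorbs any of them.

### C.1 Hyperbolic space

Let $\mathbb H=\{(v,h):v\in\mathbb R^d,\ h>0\}$ be hyperbolic space, and call $\zeta=-\log h$ the *depth*. The metric is $d\zeta^2+e^{2\zeta}\|dv\|^2$, and the distance $\mathsf d$ satisfies
$$\cosh\mathsf d(x,x')=1+\frac{\|v-v'\|^2+(h-h')^2}{2hh'}.\tag{3}$$
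We work in
$$\Omega=\{\|v\|\le2,\ \ \zeta\le J+1,\ \ \|v\|^2+h^2\le9\}.$$
This set is compact and has diameter at most $3J$. It is geodesically convex, being an intersection of hyperbolic half-spaces and a horoball.

Put $\mathsf c=\log\cosh\mathsf d$. If $x$ has polar coordinates $(r,u)$ about a point $o$, write $\xi=\tanh(r)\,u$. The hyperbolic law of cosines gives
$$\mathsf c(x,x')=\mathsf c(x,o)+\mathsf c(x',o)+\log(1-\langle\xi,\xi'\rangle),\qquad\mathsf c(x,o)=-\tfrac12\log(1-\|\xi\|^2).\tag{4}$$
Fix one base point and define the Hilbert space embedding $\phi(x)=\bigoplus_{j\ge1}\xi^{\otimes j}/\sqrt j$. By (4),
$$\tfrac12\|\phi(x)-\phi(x')\|^2=\mathsf c(x,x')\le\tfrac12\mathsf d(x,x')^2.$$

**Lemma 4.** *Let $x,x'$ be independent with the same finitely supported law on $\Omega$. There is $x^*\in\Omega$ such that $\mathbb E\xi=0$ in polar coordinates about $x^*$, and*
$$\tfrac12\mathbb E\|\phi(x)-\mathbb E\phi\|^2-\tfrac12\|\phi(x^*)-\mathbb E\phi\|^2\ge\tfrac1{48}\,\mathbb E\tanh^2\mathsf d(x,x^*).$$

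*Proof.* Let $x^*$ minimize $\mathbb E\,\mathsf c(x,\cdot)$ over $\mathbb H$. We may take $x^*\in\Omega$, because projection onto $\Omega$ is nonexpansive. The first-order condition is $\mathbb E\xi=0$.

Put $\rho=\|\xi\|$, $\rho'=\|\xi'\|$ and $t=\langle\xi,\xi'\rangle$. The left side of the claim equals $\mathbb E\,\mathsf c(x,x')-\mathbb E\,\mathsf c(x,x^*)$. By (4) and $\mathbb E[t\mid\xi]=0$, this is $\mathbb Eg_\rho(t)$, where
$$g_\rho(t)=-\tfrac12\log(1-\rho^2)+\log(1-t)+t\,\frac{\operatorname{artanh}\rho}\rho.$$
The function $g_\rho$ is concave and vanishes at $\pm\rho$, so it is nonnegative between these points. Also,
$$g_\rho(0)\ge\frac{\rho^2}2,\qquad g_\rho(\rho^2)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}\ge\frac{\rho^2}2.$$

If $\rho'\le\rho$ and $t\ge-1/2$, then $-\rho/\sqrt2\le t\le\rho^2$, and concavity gives $g_\rho(t)\ge\rho^2/8$. Since $t\le1$ has conditional mean zero, $\mathbb P[t\ge-1/2\mid\xi]\ge1/3$. Symmetry between $x$ and $x'$ now yields
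$$\mathbb Eg_\rho(t)\ge\tfrac1{16}\,\mathbb E\big[\max(\rho,\rho')^2\,\mathbf 1_{t\ge-1/2}\big]\ge\tfrac1{48}\,\mathbb E\rho^2.\qquad∎$$

### C.2 Two registers and a clock

A *state* is a point $q=(s,x_0,x_1)\in\mathbb R\times\Omega^2$, with the product metric. We call $s$ the clock and $x_i=(v_i,e^{-\zeta_i})$ the registers. Register $i$ has phase $s_i=s+4i$.

Fix two smooth $8$-periodic functions.

- The *target depth* $Z$ is $J$ times a fixed function with values in $[0,1]$. It equals $0$ on $[0,1]$ and $J$ on $[2,7]$.
- The *tolerance* $\varrho$ is a fixed function with values in $(0,10^{-5}]$ and with $\varrho'\ge c_0>0$ on $[1,8]$.

For $\|b\|\le2$, define
$$V_b(q)=\sum_{i=0}^1\big(e_i^2+(f_i)_+^2\big),\qquad e_i=\zeta_i-Z(s_i),\qquad f_i=\|v_i-b\|^2-\varrho(s_i).$$

At every time, one register is required to be deep, where changing $v_i$ is very costly. Advancing the clock relaxes that register's tolerance. The tolerance tightens only while the register is shallow and can move cheaply.

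**Lemma 5.** *Write $V=V_b$.*

*(i) We have $V\le CJ^2$. Along unit-speed geodesics in $\mathbb R\times\Omega^2$, the derivative of $V$ is bounded by $CJ^2$ and is $CJ^2$-Lipschitz.*

*(ii) For every state $q$ and every $0\le t\le J^{-2}$, there is a state $q'$ with*
$$\mathsf d(q,q')\le J^2t,\qquad V(q')\le(1-J^{-3}t)V(q)+Jt^2.$$

*Proof.* (i) Along such a geodesic, each register has $|\zeta'|\le1$ and $\|v'\|\le h\le3$. The geodesic equations are $\zeta''=e^{2\zeta}\|v'\|^2$ and $v''=-2\zeta'v'$. Hence $e_i$ and its first two derivatives are $O(J)$, while $f_i$ and its first two derivatives are $O(1)$.

(ii) Suppose first that some $|e_i|>1/2$. Move $\zeta_i$ a distance $t$ toward its target. This stays in $\Omega$ and reduces $V$ by at least $t-t^2$, which suffices because $V\le J^3$.

Suppose now that both $|e_i|\le1/2$. Set
$$s(t)=s+t,\qquad\zeta_i(t)=Z(s_i+t)+(1-t)e_i.$$
If $s_i\in[0,1]$ modulo $8$, set $v_i(t)=b+(1-Kt)(v_i-b)$, where $K$ is a large absolute constant. Otherwise keep $v_i$ fixed.

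The depths stay in $[-1/2,J+1/2]$, so the path stays in $\mathbb R\times\Omega^2$. A register whose $v_i$ moves has depth at most $1$ throughout. The length of the path is therefore at most $CJt$.

Whenever $f_i>0$ initially, we have $f_i'(0)\le-c_0$. For a fixed $v_i$, this follows from $\varrho'\ge c_0$. For a moving one, it follows from $f_i'(0)\le-2K\min\varrho+\max|\varrho'|$ and the choice of $K$.

Since $f_i\le16$ and $e_i(t)=(1-t)e_i$, the initial derivative of $V$ along the path is at most $-cV$. This derivative is $C$-Lipschitz in $t$, which proves (ii). ∎

### C.3 Every mixture of states can be improved

Put $\nu=J^{-7}$ and $Y(q)=(s,\phi(x_0),\phi(x_1))$. The map $Y$ is $1$-Lipschitz. For a finitely supported law $\pi$ on states, define
$$\bar Y=\mathbb E_\pi Y,\qquad\Gamma(q)=\tfrac12\|Y(q)-\bar Y\|^2+\nu V_b(q),\qquad E=\mathbb E_\pi\Gamma.$$

**Lemma 6.** *Some state $q'$ satisfies $\Gamma(q')\le E-J^{-30}\min\{E,E^2\}$.*

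*Proof.* Let $q^*=(\mathbb Es,x_0^*,x_1^*)$, with $x_i^*$ from Lemma 4. Put $r^2=\mathbb E\,\mathsf d(q,q^*)^2$ and $V^*=V(q^*)$. Lemma 4 and the diameter bound give
$$\tfrac12\|Y(q^*)-\bar Y\|^2\le\tfrac12\mathbb E\|Y-\bar Y\|^2-J^{-3}r^2.\tag{5}$$
Because $Y$ is $1$-Lipschitz, both $\mathbb E\|Y-\bar Y\|^2$ and $\|Y(q^*)-\bar Y\|^2$ are at most $r^2$.

Let $(r_i,u_i)$ be the polar coordinates of $x_i$ about $x_i^*$. Then
$$\|\mathbb E[r_iu_i]\|=\|\mathbb E[(r_i-\tanh r_i)u_i]\|\le\mathbb Er_i^2.$$
Taylor expansion along geodesics from $q^*$, together with Lemma 5(i), gives
$$|\mathbb EV-V^*|\le J^3r^2.\tag{6}$$

Apply Lemma 5(ii) at $q^*$ with $t=J^{-18}V^*\le J^{-2}$. The resulting state satisfies
$$\begin{aligned}\Gamma(q')-\Gamma(q^*)&\le rJ^2t+J^4t^2-J^{-10}tV^*\\&\le\tfrac14J^{-3}r^2+2J^7t^2-J^{-10}tV^*\\&\le\tfrac14J^{-3}r^2-J^{-29}(V^*)^2.\end{aligned}$$
Combining this with (5) and (6), we obtain
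$$\Gamma(q')\le E-\tfrac12J^{-3}r^2-J^{-29}(V^*)^2.$$
Finally, (6) gives $E\le r^2+V^*$, so one of $r^2$ and $V^*$ is at least $E/2$. ∎

### C.4 Passing to Euclidean space

Put $\tau=J^{-8}$ and $\eta=J^{-47}$. On $\Omega$, hyperbolic distance is at most $e^{J+1}$ times Euclidean distance. Hence $\Omega$ has an $\eta$-net $\mathcal E$ of size at most $e^{CdJ}$.

The Johnson–Lindenstrauss lemma [17] maps any $m$ points of a Hilbert space into dimension $O(u^{-2}\log m)$, preserving squared distances up to relative error $u$. Apply it to $\phi(\mathcal E)$ with $u=\eta/(6J)$. We obtain $\tilde\phi:\mathcal E\to\mathbb R^{k_0}$, with $k_0\le CdJ^{97}$, that preserves squared distances up to additive error $\eta$. Translate it so that one net point maps to $0$.

Set
$$k=1+2k_0,\qquad Q=\mathbb R\times\mathcal E^2,\qquad\tilde Y(q)=(s,\tilde\phi(x_0),\tilde\phi(x_1)).$$
Then $d+k\le dJ^{99}$.

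Let $\psi(b)$ be $b$ times a fixed smooth radial cutoff with values in $[0,1]$, equal to $1$ for $\|b\|\le3/2$ and to $0$ for $\|b\|\ge2$. Define
$$\Phi_q(b,y)=\tfrac12\|y-\tilde Y(q)\|^2+\nu V_{\psi(b)}(q),\qquad\Phi=\min_{q\in Q}\Phi_q.$$
Each $\Phi_q$ is nonnegative and $1$-smooth, because $b\mapsto V_{\psi(b)}(q)$ is $C$-smooth. Locally in $(b,y)$, the minimum can be restricted to a compact subset of $Q$.

**Lemma 7.** *Suppose $\Phi(b,y)\ge\tau$, and let $\pi$ be finitely supported on states attaining the minimum. Then $g=\mathbb E_\pi\nabla_y\Phi_q(b,y)$ satisfies $\|g\|^2\ge J^{-76}\Phi(b,y)/1024$.*

*Proof.* Define $\Gamma,E$ as in C.3 with parameter $\psi(b)$. Define $\tilde\Gamma,\tilde E$ in the same way using $\tilde Y$. Then
$$g=y-\mathbb E\tilde Y,\qquad\Phi=\tfrac12\|g\|^2+\tilde E.$$
We may assume $\|g\|^2\le\Phi$, so that $\tilde E\ge\Phi/2\ge\tau/2$.

For independent $q_1,q_2\sim\pi$,
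$$\Gamma(q)=\tfrac12\mathbb E\|Y(q)-Y(q_1)\|^2-\tfrac14\mathbb E\|Y(q_1)-Y(q_2)\|^2+\nu V(q),$$
and the same identity holds with tildes. Thus $|E-\tilde E|\le\eta/2$, and $|\Gamma-\tilde\Gamma|\le3\eta/2$ on $Q$.

Rounding both registers to the net changes $\Gamma$ by at most $3\eta$. This follows from Lemma 5(i) and the fact that $\mathsf c$ is $1$-Lipschitz in each argument. Lemma 6 therefore gives $q'\in Q$ with
$$\tilde\Gamma(q')\le\tilde E-J^{-30}\min\{E,E^2\}+5\eta\le\Big(1-\frac{J^{-30}\tau}{16}\Big)\tilde E.$$
The last inequality uses $\min\{E,E^2\}\ge\tau\tilde E/8$ and the choice of $\eta$.

Expanding $\Phi\le\Phi_{q'}$ gives
$$\tilde E-\tilde\Gamma(q')\le\langle g,\mathbb E\tilde Y-\tilde Y(q')\rangle\le\|g\|\sqrt{2\tilde E}.$$
Hence $\|g\|^2\ge J^{-60}\tau^2\tilde E/512\ge J^{-76}\Phi/1024$. ∎

### C.5 Smoothing, and proof of (a)

Following Lasry and Lions [18], define
$$\Psi(\theta)=\max_{\theta'}\big\{\Phi(\theta')-\|\theta-\theta'\|^2\big\}.$$
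The function $H=\frac12\|\cdot\|^2-\Phi$ is a maximum of convex functions. Completing the square gives
$$\Psi(\theta)=\|\theta\|^2-\min_{\theta'}\big\{H(\theta')+\tfrac12\|\theta'-2\theta\|^2\big\}.$$
Thus the maximizer is $\hat\theta=\operatorname{prox}_H(2\theta)$, and $\nabla\Psi(\theta)=2(\hat\theta-\theta)$. Since $2\operatorname{prox}_H-\mathrm{Id}$ is nonexpansive, $\Psi$ is $2$-smooth.

The optimality condition gives $\nabla\Psi(\theta)\in\hat\theta-\partial H(\hat\theta)$. By Danskin's formula, this set is the convex hull of the gradients $\nabla\Phi_q(\hat\theta)$ of the minimizing states. Also $\Phi(\theta)\le\Psi(\theta)\le\Phi(\hat\theta)$. Applying Lemma 7 at $\hat\theta$ yields
$$\|\nabla_y\Psi\|^2\ge J^{-76}\Psi/1024\qquad\text{whenever }\Psi\ge\tau.\tag{7}$$

The regularizer is
$$R=\tfrac14\big(\sqrt\Psi-\sqrt\tau\big)_+^2,\qquad\text{with}\qquad\nabla R=\tfrac14\big(1-\sqrt{\tau/\Psi}\big)_+\nabla\Psi.$$
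Its gradient is locally Lipschitz and vanishes where $\Psi\le\tau$. Almost everywhere on $\{\Psi>\tau\}$, the bound $\|\nabla\Psi\|^2\le4\Psi$ gives
$$\|\nabla^2R\|\le\tfrac14\Big(2+\frac{\sqrt\tau}{2\Psi^{3/2}}\cdot4\Psi\Big)\le1.$$
So $R$ is $1$-smooth. On the same set, (7) gives
$$\|\nabla_yR\|^2=\frac{R\,\|\nabla_y\Psi\|^2}{4\Psi}\ge J^{-77}R.$$

Finally, smoothness of $\Phi_q$ and (1) give $\Psi\le\Phi_q+\frac12\|\nabla\Phi_q\|^2\le2\Phi_q$ for every $q$. Choosing $q$ with $\tilde Y(q)=0$ shows that $R(0)\le1/2$. This proves (a).

### C.6 Decoding, and proof of (b) and (c)

For each $\theta$, choose a minimizing state $q(\theta)$, breaking ties between register pairs in a fixed order. Let $v_i(\theta)$ be the $v$-coordinate of its register $i$. Let $s(\theta)$ be the first coordinate of $y$.

Let $w$ be the $8$-periodic function that equals $1$ on $[2.75,6.25]$, equals $0$ on $[6.75,10.25]$, and is linear in between. Then $w(s)+w(s+4)=1$. Define
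$$\lambda_i(\theta)=w(s(\theta)+4i)\cdot\min\Big\{1,\big(3-\sqrt{\Phi(\theta)/\tau}\big)_+\Big\}.$$
By (1), $\sqrt\Phi$ is $1$-Lipschitz. Hence $\lambda_i$ is Lipschitz with constant $J^4+2\le J^5$.

**Proof of (b).** If $R(\theta)\le J^{-9}$, then $\Phi\le\Psi\le4\tau$. Thus $\lambda_0+\lambda_1=1$. Since $\psi(b)=b$, we also have $V_b(q(\theta))\le4\tau/\nu=4/J$. Both registers therefore satisfy
$$\|v_i-b\|^2\le10^{-5}+2/\sqrt J\le10^{-4},$$
and so $\|M(\theta)-b\|\le0.01$.

**Proof of (c).** Suppose $\lambda_i(\theta)>0$ and $\|\theta-\theta'\|\le J^{-4}=\sqrt\tau$. Then $\Phi(\theta)\le9\tau$ and $\Phi(\theta')\le16\tau$. Consequently
$$\|\tilde Y(q(\theta))-\tilde Y(q(\theta'))\|\le11\sqrt\tau,$$
and the clocks of both states are within $1/4$ of $s(\theta)$.

In both states, register $i$ therefore has phase in $[2,7]$ modulo $8$, and so has target depth $J$. Both potentials are at most $16/J$, so the two heights satisfy $h,h'\le e^{1-J}$.

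The two registers $x,x'$ also satisfy $2\,\mathsf c(x,x')\le121\tau+\eta\le1$, so $\cosh\mathsf d(x,x')\le2$. By (3),
$$\|v_i(\theta)-v_i(\theta')\|\le\sqrt{2hh'}\le4e^{-J}.$$
This completes the proof of Lemma 2. ∎
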